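# The Depth of Performative Omnipredictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When decisions influence outcomes, a performative omnipredictor lets a decision-maker optimize many objectives from one model. Kim and Perdomo construct such predictors by enforcing two indistinguishability conditions. Their circuits are small but deep, because each stage recomputes the decisions recommended by the stage before it. We ask whether this recursion is necessary.

We show that their conditions force it. Even against decision stumps and losses that ignore the input, a predictor that satisfies them can be made to evaluate an arbitrary circuit. Omniprediction itself does not force it. After one direction of one inequality is discarded, the predictor can be read off a minimum cut, and the depth overhead falls from polynomial to squared logarithmic. This relaxed guarantee has the depth complexity of bipartite matching, and omniprediction needs at least the depth of directed reachability. The improvement is special to binary outcomes: with three outcomes, omniprediction alone forces the evaluation of arbitrary circuits.

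## 1 Introduction

An employment agency must choose one of many programs for each job seeker. The choice affects whether that person finds work, and the agency's objectives change with its budget and mandate. It would like a single model of how people respond to programs, from which it can derive a good policy for any objective.

Kim and Perdomo [KP23] show that such a model, a *performative omnipredictor*, can be much simpler than the true response. Its circuit size is polynomial in the number of decisions, the inverse accuracy, and the complexity of the losses and benchmark policies.

Their construction is recursive. It computes the decisions that the current model recommends, corrects the model on those decisions, and repeats. As they explain, a direct implementation grows exponentially with the number of corrections, and they avoid this growth by caching intermediate predictions. Still, every prediction must replay the corrections in order. The model is deep even when all benchmark policies are decision stumps.

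In this work, we determine how far this depth can be reduced.

### 1.1 Evaluating Predictors under Outcome Performativity

An individual $x\in\{0,1\}^n$ is drawn from a distribution $\mathcal D$ and receives a decision $a\in[k]$. The outcome $y\in\{0,1\}$ equals $1$ with probability $p^*_a(x)$. The function $p^*$, called *Nature*, is arbitrary. A predictor is a map $p:\{0,1\}^n\to[0,1]^k$.

We fix a class $\mathcal L$ of losses $\ell(x,a,y)\in[0,1]$ and a class $\mathcal H$ of decision rules. Losses are extended to probabilities by taking expectations. For each loss, the predictor recommends the rule
$$f_\ell(x)\in\arg\min_a \ell(x,a,p_a(x)).$$
The real and modeled risks of a rule $f$ are
$$R^*_\ell(f)=\mathbb E\,\ell\big(x,f(x),p^*_{f(x)}(x)\big),\qquad R_\ell(f)=\mathbb E\,\ell\big(x,f(x),p_{f(x)}(x)\big).$$
We write $\mathrm{gap}_\ell(f)=R^*_\ell(f)-R_\ell(f)$.

**Definition** ([KP23]). With $\ell$ ranging over $\mathcal L$ and $h$ over $\mathcal H$, a predictor is

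- an *$\varepsilon$-omnipredictor* if always $R^*_\ell(f_\ell)\le R^*_\ell(h)+\varepsilon$;
- *performative outcome indistinguishable* ($\varepsilon$-POI) if always $|\mathrm{gap}_\ell(h)|\le\varepsilon$;
- *decision outcome indistinguishable* ($\varepsilon$-DOI) if always $|\mathrm{gap}_\ell(f_\ell)|\le\varepsilon$.

We call a predictor *two-sided $\varepsilon$-OI* if it is both $\varepsilon$-POI and $\varepsilon$-DOI. This is the guarantee of the POI-Boost algorithm of [KP23]. We call it *one-sided $\varepsilon$-OI* if it is $\varepsilon$-POI and $\mathrm{gap}_\ell(f_\ell)\le\varepsilon$ for all $\ell$. Such a predictor may be too pessimistic about its own recommendations. It is still a $2\varepsilon$-omnipredictor, because
$$R^*_\ell(f_\ell)\le R_\ell(f_\ell)+\varepsilon\le R_\ell(h)+\varepsilon\le R^*_\ell(h)+2\varepsilon .$$
Kim and Perdomo remark that their argument uses only one direction of the inequalities. We will see that the unused direction of DOI is what makes their predictors deep.

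Suppose that the losses and hypotheses have circuits of size $s\ge n$ and depth $d$, and put
$$N=sk/\varepsilon .$$
POI-Boost gives size $\mathrm{poly}(N)$, with $O(k/\varepsilon^2)$ sequential stages.

Our lower bounds use only *elementary instances*. In these, $\mathcal H$ is the class of stumps "$a$ if $x_i=1$, else $b$", which includes the constant rules. Each loss ignores $x$, is constant outside at most three decisions, and has values with $O(\log(1/\varepsilon))$ bits. Thus $s=O(n+\log(k/\varepsilon))$ and $d=O(\log\log(k/\varepsilon))$.

### 1.2 Our Contributions

**Two-Sided Indistinguishability Forces Depth.** Let $\mathrm{depth}(\varphi)$ be the least depth of a circuit computing $\varphi$.

**Theorem 1.** *Let $\varphi:\{0,1\}^n\to\{0,1\}$ have a circuit of size $S\ge n$. There is an elementary instance with binary outcomes, $k=S^{O(\log S)}$ and $\varepsilon=\Theta(S^{-9})$, on which every two-sided $\varepsilon$-OI predictor has depth at least $\mathrm{depth}(\varphi)-O(\log n)$.*

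The bound applies to predictors of any size, however they are trained.

**Shallow Performative Omnipredictors Exist.** Let $\mathrm{Match}_m$ decide whether a bipartite graph with $m$ vertices on each side has a perfect matching.

**Theorem 2.** *Every instance with binary outcomes has a deterministic one-sided $\varepsilon$-OI predictor, and hence a $2\varepsilon$-omnipredictor, of size $\mathrm{poly}(N)$ and depth $d+O(\log^2N)$. The same predictor has a circuit of depth $d+\mathrm{depth}(\mathrm{Match}_{\mathrm{poly}(N)})+O(\log N)$.*

To compare the two theorems, suppose that some functions of circuit size $S$ need depth $S^{\Omega(1)}$. On the resulting instances, two-sided OI needs depth $\varepsilon^{-\Omega(1)}$, while omniprediction is possible in depth $O(\log^4(1/\varepsilon))$.

**Further Improvement Requires Better Graph Algorithms.** Let $\mathrm{Reach}_m$ decide whether a directed graph on $[m]$ has a path from $1$ to $m$.

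**Theorem 3.** *For every $m\ge2$, there are elementary instances with binary outcomes and $k=O(m^2)$ on which, respectively:*

*(a) every one-sided $\varepsilon$-OI predictor has depth at least $\mathrm{depth}(\mathrm{Match}_m)-O(\log m)$, where $\varepsilon=\Theta(m^{-2})$;*

*(b) every $\varepsilon$-omnipredictor has depth at least $\mathrm{depth}(\mathrm{Reach}_m)-O(\log m)$, where $\varepsilon=\Theta(m^{-3})$.*

So one-sided OI and bipartite matching have the same depth, up to a polynomial change of parameters and an additive logarithm. Moreover, an overhead of $o(\log^2N)$ for omniprediction would beat the $O(\log^2m)$ depth of repeated squaring for reachability [Sav70]. To our knowledge, that bound has never been improved.

**Three Outcomes Force Depth.** A footnote in [KP23] describes larger outcome domains as a technical extension. For circuit size this is correct. For depth, one more outcome changes the answer. With $y\in\{0,1,2\}$, both $p_a(x)$ and $p_a^*(x)$ are distributions, and the definitions are otherwise the same.

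**Theorem 4.** *Let $\varphi:\{0,1\}^n\to\{0,1\}$ have a circuit of size $S\ge n$. There is an elementary instance with three outcomes, $k=S^{O(\log S)}$ and $\varepsilon=\Theta(S^{-9})$, on which every $\varepsilon$-omnipredictor has depth at least $\mathrm{depth}(\varphi)-O(\log n)$.*

**Corollary 5.** *The following are equivalent.*

1. *Every Boolean function with a circuit of size $S$ has one of depth $\mathrm{polylog}(S)$.*
2. *With binary outcomes, two-sided OI predictors of depth $d+\mathrm{polylog}(N)$ always exist.*
3. *With three outcomes, omnipredictors of depth $d+\mathrm{polylog}(N)$ always exist.*

The first statement says that all efficient computation can be parallelized, and it is widely believed to be false.

### 1.3 Our Techniques: Local Constraints

**Example.** Suppose that decision $w$ tosses a fair coin and then applies decision $u$ or decision $v$. Nature satisfies $p_w^*(x)=(p_u^*(x)+p_v^*(x))/2$ for every individual. Must a predictor respect this identity?

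Indistinguishability controls only averages, so one might expect errors of opposite signs to cancel. However, by comparing two decisions at many thresholds, two-sided OI forces
$$B(u,v):=\mathbb E\big[(p_u-p_v)\big((p_u-p_v)-(p^*_u-p^*_v)\big)\big]$$
to be nearly zero. The parallelogram identity, together with $p^*_u+p^*_v-2p^*_w=0$, gives
$$\mathbb E\,(p_u+p_v-2p_w)^2=2B(u,w)+2B(v,w)-B(u,v).\tag{1}$$
The predictor therefore nearly satisfies the identity for almost every individual. One-sided OI bounds $B$ only from above, so it cannot control the last term. With three outcomes, a single decision can hold two numbers, and omniprediction alone enforces the identity.

**From Averaging to Computation.** Averaging constraints and comparisons can describe any circuit. A gate-by-gate description may double the error at every layer, which would require exponentially small $\varepsilon$. We instead encode each layer by a low-degree polynomial, so that each step multiplies the error by a factor close to one.

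**From Comparisons to Cuts.** Any mixture of one-sided tests can be passed by minimizing a convex function and adding a little noise. With binary outcomes, each decision contributes one variable, and the minimization is a linear program with two variables per inequality. A minimum cut solves it to the accuracy we need.

### 1.4 Related Work and Discussion

**Omniprediction and Indistinguishability.** Omnipredictors were introduced in [GKR+22]. The conditions of [KP23] build on outcome indistinguishability [DKR+21], decision calibration [ZKS+21] and Loss OI [GHK+23]. Later work studies sample complexity [OKK25, HTY26, ROK26] and simulator size for large outcome spaces [HV25]. Casacuberta et al. [CGK+26] show that an omnipredictor need not even be accurate in expectation, and suggest that Loss OI may sacrifice efficiency. Theorems 1 and 2 exhibit such a cost under performativity. We know of no earlier general construction with polylogarithmic depth overhead, and of no earlier depth lower bound for these guarantees.

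**Other Lower Bounds.** Chen, Chung and Liao [CCL18] count the oracle calls of black-box simulators, but such calls might all be made in parallel. Lower bounds for parallel boosting [KL23, LWY24] count rounds of training. Our bounds concern evaluation of the finished model. Rivkin, Okoroafor and Kim [ROK26] separate two outcomes from three in supervised sample complexity, by forcing memorization.

**Borrowed Tools.** Encoding circuits in linear inequalities goes back to [DLR79]. Our robust encoding adapts the sum-check protocol [LFKN92], as applied to layered computations in [FL93, GKR15]. Minimax arguments over tests are standard in this area [HJZ23, OKK25]. Lemma 3.1 is close to the smoothing argument of [ROK26], and subgradient tests also appear in [HV25]. Lemma 3.2 uses the variable doubling of [HMNT93] and the closure construction of [Pic76, HN94]. Noarov and Roth [NR26] derandomize omnipredictors in the more demanding setting of learning from samples.

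**Scope.** Our lower bounds are relative to the depth of other functions. This is unavoidable without new circuit lower bounds, since polynomial-size predictors exist. Theorems 1 and 4 use quasi-polynomially many decisions, and we have not optimized the exponent $9$. Theorem 2 is an existence result and makes no claim about training time. For binary omniprediction, we leave open where the depth lies between reachability and matching.

### Organization

Section 2 proves Theorem 1. Section 3 constructs shallow predictors, and Section 4 proves Theorem 3. Section 5 treats three outcomes and proves Corollary 5.

### Notation Overview

Circuits are non-uniform and have fan-in two. Numbers are written in binary fixed point, and logarithms are base two. We assume $n\ge2$. Decreasing $\varepsilon$ by a constant factor, we assume $\varepsilon\in\{1/4,1/16,\dots\}$. Theorems 1–4 hold however ties in $f_\ell$ are broken. In Corollary 5, ties go to the smallest index. We often omit the argument $x$.

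## 2 Indistinguishability Forces Depth

All our lower bounds take their input distribution from the following standard fact.

**Fact 2.1.** *For every $\varphi:\{0,1\}^n\to\{0,1\}$, there is a distribution $\mathcal D$ such that every circuit that agrees with $\varphi$ with probability at least $3/4$ has depth at least $\mathrm{depth}(\varphi)-O(\log n)$.*

*Proof.* Suppose that every distribution admits such a circuit of depth at most $d'$. By the minimax theorem, some random circuit of depth at most $d'$ is correct on each input with probability at least $3/4$. With positive probability, the majority of $O(n)$ independent copies is correct on all inputs. The majority adds depth $O(\log n)$. ∎

### 2.1 Encoding Circuits in Local Constraints

**Definition 2.2.** A *local system* consists of a finite set $V$ of nodes, functions $p^*_v:\{0,1\}^n\to[0,1]$ for $v\in V$, and a list of constraints that $p^*(x)$ satisfies for every $x$. Each constraint involves distinct nodes and has one of three forms:

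- *pin:* $p_v=x_i$ or $p_v=1-x_i$;
- *order:* $\gamma p_u\le p_v$, where $\gamma\in[1/2,1]$;
- *midpoint:* $p_w=(p_u+p_v)/2$.

The violation of an equality is the absolute difference of its sides. The violation of an order constraint is $(\gamma p_u-p_v)_+$. A map $p:\{0,1\}^n\to[0,1]^V$ is *$\eta$-feasible* over $\mathcal D$ if each constraint has expected violation at most $\eta$.

**Proposition 2.3.** *Let $\varphi$ have a circuit of size $S\ge n$. There are a local system with $S^{O(\log S)}$ nodes, a node $o$, and $\eta=\Omega(S^{-4}\log^{-5}S)$ such that, for every $\mathcal D$ and every $\eta$-feasible $p$,*
$$\Pr\big[\mathbf 1\{p_o(x)\ge1/2\}=\varphi(x)\big]\ge3/4 .$$
*All coefficients $\gamma$ have $O(\log S)$ bits.*

*Proof.* Arrange the circuit in $T=O(S)$ layers of AND and NAND gates, each of width $2^\omega=O(S)$. Let $W_t(g)$ be the value of gate $g\in\{0,1\}^\omega$ in layer $t$. Each $W_0(g)$ is an input bit. In characteristic two,
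$$W_{t+1}(g)=c_g+W_t(g')W_t(g''),$$
where the bit $c_g$ and the predecessors $g',g''$ are determined by $t$ and $g$.

Put $J=T(6\omega+4)+1$. Let $q$ be the least power of two with $q\ge4J+20n$, and let $\mathbb F$ be the field with $q$ elements. Define $\eta$ by
$$\kappa:=q^3(1+\log q)\,\eta=\frac1{8q}.$$
Since $q=O(S\log S)$, this $\eta$ has the stated size.

**Features.** A *feature* is a function $Z$ of $x$ with a declared range of at most $q^3$ values. Features introduced separately are regarded as distinct. For each $z$ in the range, create a node $[Z\ne z]$ with true value $\mathbf 1\{Z(x)\ne z\}$. For an $\eta$-feasible $p$, define
$$\mathrm{err}(Z)=\sum_z\mathbb E\big[\mathbf 1\{Z(x)=z\}\,p_{[Z\ne z]}(x)\big].$$
We introduce new features by two rules.

*Function rule.* Given $Z$, introduce $Z'=\psi(Z)$. For each $z$, add the valid constraint $p_{[Z'\ne\psi(z)]}\le p_{[Z\ne z]}$. The violation at $z=Z(x)$ is at most the sum of the violations over all $z$. Hence
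$$\mathrm{err}(Z')\le\mathrm{err}(Z)+\kappa.\tag{2}$$

*Decoding rule.* Let $Z_1,\dots,Z_m$ be existing features, where $m\le q$ is a power of two. Suppose that $Z_i=\pi_i(Z)$ for a new feature $Z$, and that any two distinct values in the range of $Z$ are separated by at least a $\gamma$ fraction of the maps $\pi_i$.

For each $z$, build a complete binary tree of midpoint constraints over the leaves $[Z_i\ne\pi_i(z)]$. The true value of each new node is the average of the values of its children. Add the constraint $\gamma p_{[Z\ne z]}\le p_{\mathrm{root}}$. It is valid because, when $Z(x)\ne z$, at least a $\gamma$ fraction of the leaves have true value $1$.

The root differs from the average of the leaves by at most a weighted sum of the midpoint violations. The weights on each level sum to one, so they total $\log m$. Summing the violations over $z$ as before,
$$\gamma\,\mathrm{err}(Z)\le\frac1m\sum_i\mathrm{err}(Z_i)+\kappa.\tag{3}$$

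A *step* consists of any number of parallel applications of the function rule, or of the decoding rule with $\gamma=1-2/q$. If the features used have error at most $e$, then the new ones have error at most $(e+\kappa)/(1-2/q)$.

**Summation.** Let $G_x$ be a polynomial over $\mathbb F$ in $j$ variables, of degree at most two in each, whose coefficients depend on $x$. Suppose that $G_x(r)$ is a feature for every $r\in\mathbb F^j$. We claim that $\sum_{b\in\{0,1\}^j}G_x(b)$ can be introduced in $2j$ steps.

For a prefix $r\in\mathbb F^i$, let $\Sigma_r=\sum_{b\in\{0,1\}^{j-i}}G_x(r,b)$. For $i<j$, the polynomial $\rho\mapsto\Sigma_{(r,\rho)}$ has degree at most two, so we can regard it as a feature with $q^3$ possible values. Distinct polynomials of this degree agree on at most two points. The decoding rule therefore introduces it from the $q$ features $\Sigma_{(r,\rho)}$. The function rule then introduces $\Sigma_r$, which is the sum of its values at $0$ and $1$. Descending from $i=j-1$ to $i=0$ proves the claim.

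**The input layer.** Let $\mathrm{eq}(r,b)=\prod_i\big(r_ib_i+(1-r_i)(1-b_i)\big)$. The multilinear extension of layer $t$ is
$$\widehat W_t(r)=\sum_{g\in\{0,1\}^\omega}\mathrm{eq}(r,g)W_t(g),\qquad r\in\mathbb F^\omega.$$
Make each bit $x_i$ a feature and pin its two nodes, so that $\mathrm{err}(x_i)\le2\eta$.

Each $\widehat W_0(r)$ is a linear form in $x$, which we build one term at a time. Given a partial sum $P$, introduce the pair $(P,x_i)$ by decoding with $m=2$ and $\gamma=1/2$. Then apply the function rule to get the next partial sum. By (2) and (3), its error is at most $\mathrm{err}(P)+2\eta+3\kappa$. Thus $\mathrm{err}(\widehat W_0(r))\le5n\kappa$.

**The next layer.** Given all the features $\widehat W_t(r)$, we proceed in three stages.

First, for all $r',r''\in\mathbb F^\omega$ and $\alpha\in\mathbb F$, introduce
$$\widehat W_t(r')+\alpha\widehat W_t(r'')=\sum_{b\in\{0,1\}^\omega}\big(\mathrm{eq}(r',b)+\alpha\,\mathrm{eq}(r'',b)\big)\widehat W_t(b).$$
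The summand has degree at most two in each coordinate of $b$. Its value at any $r\in\mathbb F^\omega$ is a function of $\widehat W_t(r)$. So this stage takes $1+2\omega$ steps.

Second, decode the pair $(\widehat W_t(r'),\widehat W_t(r''))$ from these $q$ combinations. Distinct pairs give the same combination for at most one $\alpha$, so this takes one step.

Third, put $A_z(b',b'')=\sum_g\mathrm{eq}(z,g)\,\mathrm{eq}(b',g')\,\mathrm{eq}(b'',g'')$. Then
$$\widehat W_{t+1}(z)=\sum_g\mathrm{eq}(z,g)c_g+\sum_{b',b''\in\{0,1\}^\omega}A_z(b',b'')\widehat W_t(b')\widehat W_t(b'').$$
The first sum does not depend on $x$. The summand of the second has degree at most two in each variable, and its value at $(r',r'')$ is a function of the pair just decoded. So all the features $\widehat W_{t+1}(z)$ are introduced in $4\omega+2$ steps.

**The output.** One last step introduces $\varphi$ as a feature with range $\{0,1\}$. We have used $J$ steps after the input layer, and $(1-2/q)^J\ge1/2$. Therefore
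$$\mathrm{err}(\varphi)\le2(5n+J)\kappa\le q\kappa/2=1/16 .$$
Let $o=[\varphi\ne0]$ and $o'=[\varphi\ne1]$. Add a node of true value $1/2$. Constrain it to be the midpoint of $o$ and $o'$, and also the midpoint of the two pinned nodes of $x_1$. This gives $\mathbb E|p_o+p_{o'}-1|\le6\eta$, and so
$$\mathbb E|p_o-\varphi|\le\mathrm{err}(\varphi)+6\eta\le1/8 .$$
Markov's inequality gives the claimed agreement. Each layer uses $q^{O(\omega)}$ nodes, for a total of $S^{O(\log S)}$. ∎

### 2.2 Local Constraints via OI

**Proposition 2.4.** *Given a local system, take its nodes as decisions, $p^*$ as Nature, and stumps as hypotheses. There is a class of losses for which every two-sided $\varepsilon$-OI predictor, over any $\mathcal D$, is $5\sqrt\varepsilon$-feasible. The instance is elementary if the coefficients $\gamma$ have $O(\log(1/\varepsilon))$ bits.*

*Proof.* For each node $v$, include the loss $\ell_v(a,y)=y\,\mathbf 1\{a=v\}$. Also include the comparison losses
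$$\ell(u,y)=\frac{1+\gamma y}4,\qquad\ell(v,y)=\frac{1+y+t}4,\qquad\ell(a,y)=1\text{ for }a\notin\{u,v\}.$$
Here $u\ne v$, the number $\gamma$ is $1$ or a coefficient of the system, and $t\in\{-1,-1+\varepsilon,\dots,1-\varepsilon\}$.

*Pins.* Suppose that $v$ is pinned to $x_i$ or $1-x_i$. Apply POI to $\ell_v$ and a stump that chooses $v$ exactly when $x_i=b$. This gives $|\mathbb E[(p_v-p_v^*)\mathbf 1\{x_i=b\}]|\le\varepsilon$. On this event $p_v^*$ is constantly $0$ or constantly $1$, so $p_v-p_v^*$ does not change sign. Summing over $b$, the expected violation is at most $2\varepsilon$.

*Orders.* Fix a comparison loss, and put $\Delta=\gamma p_u-p_v$ and $\Delta^*=\gamma p_u^*-p_v^*$. The rule $f_\ell$ always chooses $u$ or $v$. It chooses $v$ when $\Delta>t$ and $u$ when $\Delta<t$. Subtracting the gap of the constant rule $u$ from the gap of $f_\ell$, we get
$$\big|\mathbb E[\mathbf 1\{f_\ell=v\}(\Delta-\Delta^*)]\big|=4\,|\mathrm{gap}_\ell(f_\ell)-\mathrm{gap}_\ell(u)|\le8\varepsilon.\tag{4}$$
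For an order constraint, $\Delta^*\le0$. Taking $t=0$ gives $\mathbb E\,\Delta_+\le8\varepsilon\le5\sqrt\varepsilon$.

*Midpoints.* Take $\gamma=1$. The number of thresholds $t$ for which $f_\ell=v$, multiplied by $\varepsilon$, is within $\varepsilon$ of $1+\Delta$. Multiply (4) by $\varepsilon$ and sum over the $2/\varepsilon$ thresholds. Since $|\Delta-\Delta^*|\le2$,
$$\big|\mathbb E[(1+\Delta)(\Delta-\Delta^*)]\big|\le18\varepsilon .$$
POI for $\ell_u$, $\ell_v$ and constant rules gives $|\mathbb E(\Delta-\Delta^*)|\le2\varepsilon$. Thus $|B(u,v)|\le20\varepsilon$ for all distinct $u,v$. By (1), each midpoint constraint has $\mathbb E(p_u+p_v-2p_w)^2\le100\varepsilon$. By Cauchy–Schwarz, its expected violation is at most $5\sqrt\varepsilon$. ∎

*Proof of Theorem 1.* Take $\mathcal D$ from Fact 2.1 and the system from Proposition 2.3. Choose $\varepsilon=\Theta(S^{-9})$ with $5\sqrt\varepsilon\le\eta$, and apply Proposition 2.4. For any two-sided $\varepsilon$-OI predictor, the test $p_o\ge1/2$ computes $\varphi$ with probability at least $3/4$. This test adds constant depth. ∎

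## 3 Shallow Performative Omnipredictors

We prove Theorem 2 through two reductions, followed by a derandomization.

### 3.1 Reducing Indistinguishability to Convex Minimization

A *menu* is a tuple $r=(r_1,\dots,r_k)$ of affine maps from $[0,1]$ to $[0,1]$. Its value at a prediction $p$ is the convex function $F_r(p)=\max_ar_a(p_a)$. Its *optimism* is
$$O_r(p,p^*)=\max\{r_a(p_a)-r_a(p_a^*):\ r_a(p_a)=F_r(p)\}.$$
All slopes lie in $[-1,1]$, so $|O_r(p,p^*)|\le\|p-p^*\|_\infty$.

A *test* $\tau$ assigns a menu $\tau(x)$ to each individual. We use the following family $\mathcal T$.

- For each $\ell$, take $r_a=1-\ell(x,a,\cdot)$ for all $a$. Then $f_\ell(x)$ attains the maximum in $F_r$.
- For each pair $(\ell,h)$, take two tests. In one $r_{h(x)}=\ell(x,h(x),\cdot)$, and in the other $r_{h(x)}=1-\ell(x,h(x),\cdot)$. All remaining $r_a$ are zero. Then $h(x)$ attains the maximum.

It follows that $p$ is one-sided $\varepsilon$-OI whenever
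$$\mathbb E\,O_{\tau(x)}(p(x),p^*(x))\le\varepsilon\quad\text{for every }\tau\in\mathcal T.\tag{5}$$

The next lemma shows how to pass a mixture of tests without knowing Nature. Let $k'\in[k,2k)$ be a power of two, and set
$$\delta=\frac\varepsilon{32},\qquad M=\frac{32k'}\varepsilon,\qquad\sigma=\frac\delta M,\qquad\alpha=\frac{\sigma\varepsilon}{16k'}.$$
Let $K=[0,1-\delta]^k$, and let $\xi$ be uniform on $\{\sigma,2\sigma,\dots,M\sigma\}^k$.

**Lemma 3.1.** *Let $r$ be a random menu independent of $\xi$, and put $G(u)=\mathbb E\,F_r(u+\xi)$. If $u\in K$ and $G(u)\le\min_KG+\alpha$, then for every $p^*\in[0,1]^k$,*
$$\mathbb E\,O_r(u+\xi,p^*)\le7\varepsilon/32 .$$

*Proof.* Extend the affine maps to $\mathbb R$. For each $(r,\xi)$, choose a decision that attains the optimism. Let $g$ be the corresponding coordinate vector multiplied by that decision's slope. Then $g$ is a subgradient of $F_r$ at $u+\xi$, it satisfies $\|g\|_1\le1$, and the optimism equals $\langle g,u+\xi-p^*\rangle$.

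By convexity, each coordinate $a$ satisfies
$$D_a^-:=\frac{G(u)-G(u-\sigma e_a)}\sigma\ \le\ \mathbb E\,g_a\ \le\ \frac{G(u+\sigma e_a)-G(u)}\sigma=:D_a^+ .$$
Condition on $r$ and on the coordinates of $\xi$ other than $a$. The two difference quotients are then averages of $M$ consecutive secant slopes in $[-1,1]$, and they have $M-1$ terms in common. Hence $D_a^+-D_a^-\le2/M$.

Let $z$ be obtained by clipping each coordinate of $p^*$ to $[\sigma,1-\delta-\sigma]$. If $u_a>z_a$, then $u-\sigma e_a\in K$, so $D_a^-\le\alpha/\sigma$. If $u_a<z_a$, then $u+\sigma e_a\in K$, so $D_a^+\ge-\alpha/\sigma$. In both cases,
$$(u_a-z_a)\,\mathbb E\,g_a\le\alpha/\sigma+2/M .$$
Finally, $\|\xi+z-p^*\|_\infty\le3\delta$. The expected optimism is therefore at most $k(\alpha/\sigma+2/M)+3\delta\le7\varepsilon/32$. ∎

### 3.2 Reducing Convex Minimization to Minimum Cut

**Lemma 3.2.** *Given menus $r^1,\dots,r^T$ by their endpoint values, one can find a point of $[0,1]^k$ that minimizes $\frac1T\sum_jF_{r^j}$ to within $\beta$. The computation uses a circuit of size $\mathrm{poly}(kT/\beta)$ and depth $O(\log(kT/\beta))$, with one parallel layer of $\mathrm{Match}_{\mathrm{poly}(kT/\beta)}$ gates.*

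*Proof.* Let $Q$ be the least power of two with $Q\ge4/\beta$, and let $\Gamma=\{0,1/Q,\dots,1\}$. Round all endpoint values to $\Gamma$. This changes the objective by at most $1/Q$ everywhere, so it suffices to solve the rounded problem to within $2/Q$. Let $\mathrm{OPT}$ be its minimum.

**Doubling the variables.** Introduce variables $u_a^+,u_a^-,t_j^+,t_j^-\in\Gamma$. Minimize $\sum_j(t_j^++t_j^-)$ subject to the following constraints, for every $j$ and $a$, with $r=r_a^j$:
$$\begin{aligned}r(u_a^+)\le t_j^+,\quad r(u_a^-)\le t_j^-&\qquad\text{if }r\text{ is nondecreasing},\\ r(u_a^-)\le t_j^+,\quad r(u_a^+)\le t_j^-&\qquad\text{otherwise}.\end{aligned}$$
Round a true minimizer to $\Gamma^k$, use it for both copies, and round the menu values up. This shows that the optimum is at most $2T(\mathrm{OPT}+2/Q)$.

Conversely, take any feasible solution and put $u=(u^++u^-)/2$. Since each $r_a^j$ is affine, $r_a^j(u_a)\le(t_j^++t_j^-)/2$. An optimal solution of the doubled problem therefore gives the point we want.

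**Constructing the network.** Substitute $\bar u_a=1-u_a^-$ and $\bar t_j=1-t_j^-$. In the order listed, the four constraints become
$$r(u_a^+)\le t_j^+,\qquad\bar t_j\le1-r(1-\bar u_a),\qquad r(1-\bar u_a)\le t_j^+,\qquad\bar t_j\le1-r(u_a^+).$$
Each has the form $\phi(z)\le\psi(z')$, where $z,z'$ are variables and $\phi,\psi$ are nondecreasing.

For each variable $z$, create vertices $(z,i)$ for $0\le i\le Q+1$. Identify $(z,0)$ with the source and $(z,Q+1)$ with the sink. Placing $(z,i)$ on the source side of a cut will mean that $z\ge i/Q$. Add the following *heavy* arcs, of capacity $2QT+1$:

- $(z,i+1)\to(z,i)$, for every $z$ and $0\le i\le Q$;
- $(z,i)\to(z',i')$, for every constraint $\phi(z)\le\psi(z')$ and $0\le i\le Q$. Here $i'\in\{0,\dots,Q\}$ is least with $\psi(i'/Q)\ge\phi(i/Q)$, and $i'=Q+1$ if there is no such index.

Cuts with no outgoing heavy arc correspond exactly to feasible solutions. For $1\le i\le Q$, add unit arcs from $(t_j^+,i)$ to the sink and from the source to $(\bar t_j,i)$. The cut of a feasible solution then has capacity $Q\sum_j(t_j^++t_j^-)\le2QT$. So minimum cuts correspond to optimal solutions. The presence of each arc depends on $O(\log Q)$ input bits, so the network can be built in logarithmic depth.

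**Finding the cut.** The intersection of the source sides of all minimum cuts is again the source side of a minimum cut. A vertex belongs to it exactly when adding a unit arc from that vertex to the sink increases the maximum flow. It therefore suffices to test in parallel, for polynomially many networks and integers $c$, whether there is a flow of value $c$.

Each test is a matching problem, by a standard reduction (see [CSV84]). Split all arcs into unit arcs. On the left, put a copy of every possible arc and $c$ source tokens. On the right, put a copy of every possible arc and $c$ sink tokens. Join the two copies of each arc. Among the arcs that are present, join left $e$ to right $e'$ when $e'$ starts where $e$ ends. Join source tokens to present arcs leaving the source, and present arcs entering the sink to sink tokens. A perfect matching exists exactly when there are $c$ arc-disjoint paths from source to sink. ∎

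### 3.3 End-to-End Analysis

We use one external result. The function $\mathrm{Match}_m$ has randomized circuits of size $\mathrm{poly}(m)$ and depth $O(\log^2m)$ [MVV87]. Amplifying and fixing the random bits gives deterministic non-uniform circuits with the same bounds.

*Proof of Theorem 2.* **Passing one mixture.** Fix a distribution $\lambda$ on $\mathcal T$. Draw tests $\tau_1,\dots,\tau_T\sim\lambda$ and noise vectors $\xi_0,\dots,\xi_T$, all independently. These draws define a circuit $C$. On input $x$, it finds an $\alpha/2$-approximate minimizer $u\in K$ of
$$\widehat G_x(u)=\frac1T\sum_{j=1}^TF_{\tau_j(x)}(u+\xi_j)$$
and outputs $u+\xi_0$. Lemma 3.2 applies because the maps $z\mapsto r_a((1-\delta)z+\xi_{j,a})$ again form a menu. All these menus are computed in parallel, in depth $d+O(\log N)$.

Fix $x$, and let $G_x=\mathbb E\,\widehat G_x$. On $K$, the summands take values in $[0,1]$ and are $1$-Lipschitz in $\|\cdot\|_\infty$. Apply Hoeffding's inequality on an $\alpha/16$-net of $K$. For some $T=O(k\alpha^{-2}\log(1/\alpha))$, we get $\sup_K|\widehat G_x-G_x|\le\alpha/4$ with probability at least $1-\varepsilon/32$. On this event, $u$ minimizes $G_x$ to within $\alpha$. Since $\xi_0$ is independent of $u$, Lemma 3.1 gives, for every $x$,
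$$\mathbb E_C\,\mathbb E_{\tau\sim\lambda}\,O_{\tau(x)}(C(x),p^*(x))\le\varepsilon/4.\tag{6}$$

**Passing every test.** Let $P$ be the least power of two larger than $16\varepsilon^{-2}\ln|\mathcal T|$. Counting circuits shows that $\log|\mathcal T|\le\mathrm{poly}(N)$, so $P\le\mathrm{poly}(N)$. Call $x$ *light* if $\mathcal D(x)\le1/P$.

The possible circuits $C$ form a finite set. By (6) and the minimax theorem, there is a distribution $\pi$ on this set such that every $\tau\in\mathcal T$ satisfies
$$\mathbb E_{C\sim\pi}\sum_{x\text{ light}}\mathcal D(x)\,O_{\tau(x)}(C(x),p^*(x))\le\varepsilon/4 .$$

**Removing the randomness.** Hash individuals into $P$ buckets by an $\mathbb F_2$-linear map. Let $m_i$ be the total mass of the light individuals in bucket $i$. Under a random linear map, distinct inputs collide with probability $1/P$. Hence some map has $\sum_im_i^2\le2/P$, and we fix it.

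Assign an independent circuit from $\pi$ to each bucket. For a fixed test, the buckets make independent contributions in $[-m_i,m_i]$, with total mean at most $\varepsilon/4$. By Hoeffding's inequality, the total exceeds $3\varepsilon/4$ with probability at most $e^{-\varepsilon^2P/16}<1/|\mathcal T|$. So some assignment keeps the total at most $3\varepsilon/4$ for all tests.

Fewer than $P$ individuals are not light. For each of them, hard-wire $p^*(x)$ rounded to a multiple of $\varepsilon/4$. These individuals contribute at most $\varepsilon/4$, which proves (5).

The final circuit runs the $P$ chosen circuits in parallel and selects an output in depth $O(\log N)$. It has size $\mathrm{poly}(N)$ and depth $d+O(\log N)$, with one layer of matching gates. Substituting circuits for these gates proves both bounds. ∎

Kim and Perdomo also consider the infinite class $\mathcal L_{\mathrm{io}}$ of all $[0,1]$-valued losses that ignore $x$.

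**Corollary 3.3.** *Theorem 2 holds for $\mathcal L_{\mathrm{io}}$, with $s$ and $d$ referring only to $\mathcal H$.*

*Proof.* The predictions above lie on a grid of $\mathrm{poly}(k/\varepsilon)$ values that depends only on $k$ and $\varepsilon$. On this grid, the optimal decisions for $\ell\in[0,1]^{2k}$ are determined by the signs of $\mathrm{poly}(k/\varepsilon)$ linear forms $\ell(a,z)-\ell(b,z')$. These forms have $(k/\varepsilon)^{O(k)}$ sign patterns.

Partition $[0,1]^{2k}$ into cubes of side $\varepsilon$, and choose one loss for each combination of pattern and cube that occurs. Apply the construction to these representatives. We still have $\log|\mathcal T|\le\mathrm{poly}(N)$, and the rounded endpoint values used by Lemma 3.2 can be hard-wired. Every loss has the same optimal decisions as its representative, and their gaps differ by at most $2\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎

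## 4 Connections to Matching and Reachability

We now prove Theorem 3. In both parts, the individual $x$ is the adjacency matrix of a graph. We show that, over any $\mathcal D$, the graph problem can be solved from $p(x)$ with probability at least $3/4$ in additional depth $O(\log m)$. Fact 2.1 then gives the theorem.

*Proof of Theorem 3(a).* The decisions are the left vertices $u$, the right vertices $v$, and the pairs $e=(u,v)$. Let the stump $h_e$ choose $v$ if $x_e=1$, and $e$ otherwise. Define
$$\Phi_x(p)=\sum_u(1-p_u)+\sum_vp_v+\sum_{e=(u,v)}\big(\max\{p_u,p_v,p_e\}-p_{h_e(x)}\big).$$
Every term is nonnegative. If the edge $e=(u,v)$ is present, the three terms indexed by $u$, $v$ and $e$ sum to at least $1$. Hence $\Phi_x(p)\ge\nu(x)$, the size of a maximum matching.

By König's theorem, there is a vertex cover $U(x)$ of size $\nu(x)$. Define Nature by
$$p_u^*=\mathbf 1\{u\notin U(x)\},\qquad p_v^*=\mathbf 1\{v\in U(x)\},\qquad p_e^*=1-x_e .$$
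Under Nature, the first two sums in $\Phi_x$ total $\nu(x)$. Include the losses $y\,\mathbf 1\{a=b\}$ for all vertices $b$. By POI for constant rules, the same two sums under $p$ have expectation at most $\mathbb E\,\nu+2m\varepsilon$.

For each $e=(u,v)$, also include the loss $\ell$ that equals $(1-y)/2$ on $\{u,v,e\}$ and $1$ elsewhere. The stump $h_e$ is optimal under Nature at every $x$. Indeed, an absent edge has $p_e^*=1$, while a present edge has $p_e^*=0$ and $p_u^*\le p_v^*$. One-sided OI therefore gives
$$R_\ell(f_\ell)\ge R_\ell^*(f_\ell)-\varepsilon\ge R_\ell^*(h_e)-\varepsilon\ge R_\ell(h_e)-2\varepsilon .$$
This says that the term of $\Phi_x(p)$ indexed by $e$ has expectation at most $4\varepsilon$.

Altogether, $\mathbb E[\Phi_x(p)-\nu(x)]\le6m^2\varepsilon$. For $\varepsilon\le1/(96m^2)$, Markov's inequality gives $0\le\Phi_x(p)-\nu(x)\le1/4$ with probability at least $3/4$. Computing $\Phi_x(p)$ to within $1/8$ takes depth $O(\log m)$, and rounding then recovers $\nu(x)$. ∎

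*Proof of Theorem 3(b).* The decisions are the vertices, the ordered pairs $e=(u,v)$ of distinct vertices, and a null decision $\bot$. Let $p_v^*$ indicate that $v$ is *not* reachable from vertex $1$. Let $p_e^*=x_e$ and $p^*_\bot=0$. Put $c=1/16$, and choose a power of two $\theta\in[c/(4m),c/(2m)]$. Each loss below equals $1$ on the decisions that are not mentioned.

For each $e=(u,v)$, include
$$\ell(v,y)=y/4,\qquad\ell(u,y)=(y+\theta)/4,\qquad\ell(e,y)=y/2 .$$
The stump that chooses $v$ if $x_e=1$, and $e$ otherwise, is optimal at every $x$. When $x_e=1$, we have $p_v^*\le p_u^*$, so every other decision is worse by at least $\theta/4$. If $p_v>p_u+\theta$, then $f_\ell\ne v$. Omniprediction thus implies
$$\Pr[x_e=1,\ p_v>p_u+\theta]\le4\varepsilon/\theta .$$
In the same way, the loss with $\ell(1,y)=y/4$ and $\ell(\bot,y)=\theta/4$ gives $\Pr[p_1>\theta]\le4\varepsilon/\theta$. Outside these at most $m^2$ events, following a simple path shows that every reachable vertex has $p_v\le m\theta<c$.

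Finally, include the loss with $\ell(m,y)=y/4$ and $\ell(\bot,y)=c/4$. Comparison with the constant rule $\bot$ gives $\mathbb E[(p_m^*-c)\mathbf 1\{f_\ell=m\}]\le4\varepsilon$. Hence $\Pr[p_m^*=1,\ p_m<c]\le c+4\varepsilon$.

The test $p_m<c$ therefore decides reachability with error at most $4m^2\varepsilon/\theta+c+4\varepsilon$. This is at most $1/4$ for a suitable $\varepsilon=\Theta(m^{-3})$. ∎

## 5 Beyond Binary Outcomes

Lemma 3.2 relies on each decision being described by one number. With three outcomes, a decision can store two numbers, and a loss can read either number or their average.

**Proposition 5.1.** *Given a local system, there are a decision set containing $V$, a three-outcome Nature and a class of losses with the following property. For every $\mathcal D$ and every $\varepsilon$-omnipredictor against stumps, the predicted probabilities of outcome $1$ on $V$ are $30\sqrt\varepsilon$-feasible. There are $O(|V|^3)$ decisions, and the instance is elementary if the coefficients $\gamma$ have $O(\log(1/\varepsilon))$ bits.*

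*Proof.* Decision $v\in V$ yields outcome $1$ with probability $p_v^*$, and outcome $0$ otherwise. For each midpoint constraint $p_w=(p_u+p_v)/2$, add a decision $c$. It yields outcome $1$ with probability $p_u^*/2$, outcome $2$ with probability $p_v^*/2$, and outcome $0$ otherwise. Add also a null decision $\bot$, which always yields $0$.

Write $P_a^*$ and $P_a$ for the true and predicted outcome distributions. Put $p_v=P_v(1)$ and $\theta=\sqrt\varepsilon$. As before, each loss equals $1$ on the decisions that are not mentioned.

*Comparisons.* Let $a\ne b$ and $\alpha,\beta\in[0,1]^3$ satisfy $\langle\alpha,P_a^*\rangle\le\langle\beta,P_b^*\rangle$ at every $x$. Consider the loss
$$\ell(a,y)=\alpha_y/4,\qquad\ell(b,y)=(\beta_y+\theta)/4 .$$
The constant rule $a$ beats every other decision by at least $\theta/4$ at every $x$. So including this loss forces $\Pr[f_\ell\ne a]\le4\varepsilon/\theta=4\theta$. Whenever $f_\ell=a$, we have $\langle\alpha,P_a\rangle\le\langle\beta,P_b\rangle+\theta$. Therefore
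$$\mathbb E\big(\langle\alpha,P_a\rangle-\langle\beta,P_b\rangle\big)_+\le5\theta .$$

Each order constraint is one such comparison. For a midpoint constraint, include both directions of each of the equalities
$$P_c(1)=p_u/2,\qquad P_c(2)=p_v/2,\qquad P_c(1)+P_c(2)=p_w,$$
all of which Nature satisfies. By the triangle inequality, the expected violation of the midpoint constraint is at most $30\theta$.

*Pins.* For a pinned node $v$ and each $t\in\{\theta,1-\theta\}$, include the loss with $\ell(v,y)=\mathbf 1\{y=1\}/2$ and $\ell(\bot,y)=t/2$. The rule that chooses $v$ when $p_v^*=0$, and $\bot$ otherwise, is a stump. It is optimal with margin at least $\theta/2$, so $f_\ell$ differs from it with probability at most $2\theta$. If $|p_v-p_v^*|>\theta$, then $f_\ell$ differs from it for one of the two values of $t$. Hence $\mathbb E|p_v-p_v^*|\le5\theta$. ∎

*Proof of Theorem 4.* Repeat the proof of Theorem 1, using Proposition 5.1 and choosing $\varepsilon=\Theta(S^{-9})$ with $30\sqrt\varepsilon\le\eta$. ∎

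*Proof of Corollary 5.* The instances of Theorems 1 and 4 have $\log N=O(\log^2S)$. So each of statements 2 and 3 implies statement 1.

For the converse, it suffices to find two-sided OI predictors of size $\mathrm{poly}(N)$ and apply statement 1 to each output bit. The argument of [KP23] provides them for up to three outcomes, as follows. Start from the predictor that is certain of outcome $0$. Suppose that $|\mathrm{gap}_\ell(f)|>\varepsilon$ for some $\ell$ and some $f\in\mathcal H\cup\{f_\ell\}$. Add $\pm(\varepsilon/4)\,\ell(x,f(x),\cdot)$ to $P_{f(x)}(x)$, with the sign of the gap, and project onto the simplex.

The potential $\mathbb E\sum_a\|P_a-P_a^*\|_2^2$ starts at no more than $2k$, and this update lowers it by at least $\varepsilon^2/2-3\varepsilon^2/16$. Round the updated distribution to a dyadic grid whose mesh is a small constant times $\varepsilon^2$. This preserves half of the decrease. The process therefore stops after $O(k/\varepsilon^2)$ updates, and each update adds $\mathrm{poly}(N)$ gates to a circuit that outputs all $k$ distributions. ∎
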